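# A Deterministic Lower Bound for Stationary Points in Dimension Three with Applications to the Power of Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent finds an $\varepsilon$-stationary point of a smooth nonconvex function with $O(\varepsilon^{-2})$ queries. In low dimension, algorithms that also see function values can do better. The optimal exponent is known for randomized algorithms in every dimension $d\ge3$, and for deterministic algorithms in every dimension except $d=3$. This paper proves that every deterministic algorithm on $\mathbb R^3$ needs $\varepsilon^{-3/2+o(1)}$ queries. Since the randomized exponent is $(\sqrt{13}-1)/2\approx1.303$, randomization gives a polynomial speedup in dimension three. The proof builds a resisting oracle that repeatedly lowers the function on large regions that have already been queried, without changing any answer or exposing any stationary point. The same construction gives the lower bound $\varepsilon^{-4/5+o(1)}$ on the unit cube $[0,1]^3$.

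## I. Introduction

Finding a point with small gradient is the standard guarantee for training nonconvex models. If the gradient is Lipschitz and the initial optimality gap is bounded, gradient descent reaches gradient norm $\varepsilon$ after $O(\varepsilon^{-2})$ queries [1]. Carmon, Duchi, Hinder and Sidford [2] showed that no algorithm improves this rate when the dimension grows with $1/\varepsilon$.

However, the situation changes in fixed dimension. Smoothness turns each evaluation into information about a ball, and finitely many balls can cover a surface that the gradient flow must cross. Vavasis [3] began the study of this regime. Bubeck and Mikulincer [4] used such coverings to trap the gradient flow on the unit cube. On the whole space, the complexity is $\Theta(\log(1/\varepsilon))$ for $d=1$ [5] and $\Theta(1/\varepsilon)$ for deterministic algorithms when $d=2$ [6]. Both papers ask for the complexity in higher fixed dimensions, and Hollender and Zampetakis [6] single out $d=3$.

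Recent work has answered most of this question. Gradient descent is optimal among randomized algorithms for $d\ge7$ [7]. Ou and Paudice [8], the work closest to ours, determine the randomized exponent for all $d\ge3$ and the deterministic exponent for all $d\ge4$. They find that randomization lowers the exponent for $d=4,5$ and does not for $d\ge6$. For $d=3$ their randomized exponent is $(\sqrt{13}-1)/2$. To our knowledge, this is also the best deterministic lower bound, so it has remained open whether randomization helps in dimension three. The separations known for $d=1,2$ [5], [9] concern a weaker oracle that withholds function values.

This paper settles that question by proving the deterministic lower bound $\varepsilon^{-3/2+o(1)}$. We do not determine the exact deterministic exponent, which now lies between $3/2$ and $2$.

The proof uses a resisting oracle [10] that keeps extending a descending trench. Hard instances built around a hidden path go back to [3] and to local search on graphs [11]. Keeping an escape route open at all scales is familiar from the three-dimensional angel problem [12], [13].

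The difficulty is that a deep trench must be wide, and a wide trench is easy to block. We therefore place a narrow trench inside a large lowered region, called a room, and repeat this at several levels. Rooms are dug in territory that already contains queries. Each old query stays at its original value on a thin ridge leading out of the room, and these ridges create no stationary points. Because the ridges depend on the queries, this step works only against deterministic algorithms.

Section II constructs rooms and trenches. Section III describes the resisting oracle and derives the lower bound. Section IV treats the cube, and Section V concludes. The longer proofs are in the appendices.

## II. Hard Functions: Rooms and Trenches

Let $\mathcal F$ be the class of functions $f:\mathbb R^3\to\mathbb R$ with $1$-Lipschitz gradient and $f(0)-\inf f\le1$. A query at $x$ returns $f(x)$ and $\nabla f(x)$. Let $Q(\varepsilon)$ be the least worst-case number of queries with which a deterministic algorithm finds a point with $\|\nabla f(x)\|\le\varepsilon$ for every $f\in\mathcal F$.

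We first build an unnormalized function and rescale it at the end. The coordinate $x_3$ is called the *height*, and $e_3$ is the vertical unit vector.

### A. The Scales of the Construction

Fix an integer $n\ge1$, put $k=n+3$, and let $K$ be a sufficiently large integer. The positive constants $c,C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $n$. Define

$$G=K^{6\cdot2^n},\qquad m_j=\min\{K^{6\cdot 2^j},G\},\qquad t_0=K^{12}G,\qquad t_{j+1}=m_jt_j\quad(0\le j<k).$$

For the levels $0\le j\le k$, set

$$h_j=Gt_j,\qquad A_j=K^{-12-j}\,t_j/G.$$

Set also $h_{k+1}=G^2h_k$, $A_{k+1}=G^2A_k$, and $w_j=K^2\sqrt{h_j}$ for $0\le j\le k+1$.

A room of level $j$ will last for $A_j$ queries. The trench inside it has depth of order $h_j$ and keeps a distance $w_j$ from the queries. Note that $A_0=1$ and that $M_j=A_{j+1}/A_j$ is an integer. Moreover,

$$t_k=K^6G^5,\qquad A_k=K^{-6-k}G^4,\qquad h_{k+1}=K^6G^8,\qquad A_{k+1}=K^{-6-k}G^6. \tag{1}$$

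The length $r_j$ of a room and the slope $G_j$ of its surroundings are

$$(r_j,G_j)=(10^{-4}t_{j+1},\,G)\quad(j<k),\qquad (r_k,G_k)=(h_k,\,1).$$

Finally, put

$$\tau_j(s)=\frac{s}{G_j}+\frac{t_js}{t_j+s},\qquad T_j=\tau_j(r_j),\qquad P_j=\frac{A_jt_j^3}{r_j^2T_j}.$$

On $[0,\infty)$ the function $\tau_j$ is concave, with $1/G_j\le\tau_j'\le2$ and $\min\{s,t_j\}/2\le\tau_j(s)\le2s$.

**Lemma II.1.** *For $0\le j\le k$,*

$$K^6h_j\le h_{j+1}\le G^2h_j,\quad M_jh_j\le h_{j+1},\quad w_{j+1}\le t_j/K,\quad K^5t_j\le r_j\le h_j,\quad T_j\ge t_j/2.$$

*For $j<k$, we have $T_j\le2t_j$ and $M_jT_j=O(r_j/K)$. Moreover, each of*

$$\frac{A_jw_{j+1}^2}{r_jT_j},\qquad \frac{A_jw_j^2}{t_j^2},\qquad \frac{P_jw_{j+1}}{t_j},\qquad \frac{P_jt_{j-1}^2}{t_j^2}\ \ (j\ge1) \tag{2}$$

*is $O(K^{-6})$.*

*Proof.* Put $z_j=t_j/G$. For $j<k$, the definitions give

$$K^6m_j\le z_j\le K^6m_j^3,\qquad M_j=m_j/K,\qquad w_{j+1}^2/t_j^2=K^4m_j/z_j.$$

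For $j=k$, they give $M_k=G^2$ and $w_{k+1}/t_k=1/(KG)$. The first assertions follow.

The second quantity in (2) always equals $K^4A_j/z_j\le K^{-8}$. For $j<k$, the first has the same order, and $P_j=O(A_j/m_j^2)$. Hence the third is $O(K^{-10}(z_j/m_j^3)^{1/2})$ and the fourth is $O(K^{-12}z_j/(m_jm_{j-1})^2)$. Both are $O(K^{-6})$, since $m_j\le m_{j-1}^2$.

For $j=k$, use $T_k\ge r_k=Gt_k$, $A_k\le K^{-6}G^4$ and $P_k\le K^{-6}G$. ∎

### B. A Room That Avoids the Queries

Fix a level $j$ and write $t=t_j$, $r=r_j$, $\tau=\tau_j$ and $w=w_{j+1}$. A room has an *apex* $p$ and two signs $\xi_1,\xi_2\in\{\pm1\}$. Its *rays* are the curves

$$\Phi_{a,b}(s)=p+\big(\xi_1s,\ \xi_2as,\ b\tau(s)\big),\qquad s\ge0.$$

Thus $s=\xi_1(x_1-p_1)$, and $(s,a,b)$ are coordinates on the half-space $s>0$. The *horn* of the room is

$$U=\{\Phi_{a,b}(s):0\le s\le r+w,\ (a,b)\in[\tfrac12,\tfrac52]^2\}.$$

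The *arena* is the axis-parallel cube of side $t/100$ centered at $\Phi_{3/2,3/2}(t)$. Its points have $0.99t\le s\le1.01t$ and $(a,b)\in[1,2]^2$. Rooms of level $j-1$ will be dug in the arena.

The room must leave the function unchanged near a closed *forbidden set* $Z$. A ray with $(a,b)\in[1,2]^2$ is *blocked* if $\Phi_{a,b}([0,4r])$ comes within $C_0w$ of $Z$, where $C_0$ is a large absolute constant. The idea is to leave each ray undug from shortly before it meets $Z$. The digging then never increases along a ray.

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. Put $\nu(q)=100t/\|q-p\|$.

**Proposition II.2.** *If $\operatorname{dist}(p,Z)\ge3w$, there is a smooth $\psi:\mathbb R^3\to[0,1]$ with the following properties.*

- **(R1)** *$\psi=1$ on $B(p,w)$. It vanishes outside $U\cup B(p,2w)$ and near every point of $Z$. It is nonincreasing along the rays of $U$. Outside $U$ it is a nonincreasing function of $\|x-p\|$.*
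- **(R2)** *$\|\nabla\psi\|=O(w^{-1}\log K)$ and $\|\nabla^2\psi\|=O(w^{-2}\log^2K)$.*
- **(R3)** *Within distance $2w/K$ of an unblocked ray, $\psi=\chi((s-r)/w)$.*
- **(R4)** *For every point $x$ of the arena with $\psi(x)<1$, there is $q\in Z\cap U\cap B(p,100t)$ such that $x$ is within $O(\nu(q)w)$ of the portion $t/2\le s\le2t$ of the ray through $q$.*

The proof is in Appendix A. The closure of $\{\psi<1\}$ is the *wall set* of the room.

Suppose that, near the support of $\psi$, the current function equals a function $F_{j+1}(x_3)$ of slope $G_j$. To *dig* the room, subtract $\psi\Delta$, where

$$\Delta(x)=D-\kappa(x_3-p_3)$$

and the constant $D$ is chosen later. For $j<k$ take $\kappa=0$. For $j=k$ take a smooth concave $\kappa$ that equals $(G-1)z$ for $z\le10t$, is constant for $z\ge20t$, and has $|\kappa''|=O(G/t)$.

The *floor* of the room is $F_j=F_{j+1}-\Delta$. Its slope lies in $[G_j,G]$, and equals $G$ in the arena and in $B(p,2w)$.

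### C. A Trench Along a Curve

Digging a room creates stationary points just below its apex. A descending trench through these points removes them and leaves almost stationary points only at its own end.

Let $g$ be smooth with $\|\nabla^2g\|=O(1)$. Let $\gamma:[0,L]\to\mathbb R^3$ be a smooth unit-speed curve with $\gamma'=e_3$ near both ends. Let $R:[0,L]\to[1,\infty)$ be an upper semicontinuous step function, and let $\mathcal N$ be the union of the open balls $B(\gamma(\sigma),R(\sigma))$. Assume the following.

- **(T1)** If $\|\gamma(\sigma')-\gamma(\sigma)\|\le3R(\sigma)$, then $|\sigma'-\sigma|\le4R(\sigma)$. On this parameter interval, $\|\gamma''\|\le1/(100R(\sigma))$ and $\|\gamma'''\|\le R(\sigma)^{-2}$.

The squared distance from a point of $B(\gamma(\sigma),R(\sigma))$ is strictly convex on that interval. Hence every $x\in\mathcal N$ has a unique nearest point $\gamma(\sigma(x))$. Given a constant $u_0$, define on $\mathcal N$

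$$Y(x)=\|x-\gamma(\sigma(x))\|^2,\qquad u(x)=u_0-\sigma(x)-\langle x-\gamma(\sigma(x)),\gamma'(\sigma(x))\rangle,\qquad E=g-u.$$

The inner product vanishes except beyond the two ends. Thus $u$ decreases at unit rate along the curve, and $E$ is the depth of the trench.

Fix a smooth concave $\mu$ with $\mu(\theta)=\theta$ for $\theta\le1/2$ and $\mu(\theta)=1$ for $\theta\ge3/2$. Define

$$f=u+E\,\mu(Y/E)\ \text{ on }\mathcal N,\qquad f=g\ \text{ elsewhere}. \tag{3}$$

**Proposition II.3.** *Assume (T1) and the following conditions.*

- **(T2)** *On $\mathcal N$, $K^{10}G^2\le E(x)\le R(\sigma(x))^2/8$ and $\|\nabla E\|^2=O(E)$.*
- **(T3)** *$\|\nabla g\|\ge cK^{-2}$, except possibly at points of $\mathcal N$ with $Y<E/2$.*
- **(T4)** *At each $x\in\mathcal N$ with $Y\ge E/2$, either $\langle\nabla g,\nabla Y\rangle\ge0$, or $0<\sigma(x)<L$ and $\langle\nabla g,\gamma'(\sigma(x))\rangle\ge c\max\{1,\|\nabla g\|/G\}$.*

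*Then $\nabla f$ is $O(1)$-Lipschitz, and $\|\nabla f\|\ge K^{-3}$ outside $B(\gamma(L),1)$.*

The proof is in Appendix B.

## III. Lower Bound for Deterministic Algorithms

### A. The Resisting Oracle

The background $g_0$ is the convolution of $\max\{x_3,\|x\|/100\}$ with a radial mollifier of radius $G$. It is convex, nonnegative, $1$-Lipschitz and invariant under rotations about the vertical axis. Its Hessian is $O(1/G)$. For $\|x\|\ge200G$, convexity gives the first of the following facts, and the second follows from the definition:

$$\langle\nabla g_0(x),x\rangle\ge\|x\|/200,\qquad g_0(x)=x_3\ \text{ if }x_3\ge\|x\|/50. \tag{4}$$

Put $F_{k+1}=g_0$ and $u_0=g_0(0)-h_{k+1}$.

The oracle maintains a function $g$, obtained from $g_0$ by digging rooms, and a curve $\gamma$ starting at the origin. There is one current room at each level, and $\gamma$ ends at the apex of the current room of level $0$.

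The *parent* of a room of level $j<k$ is the room of level $j+1$ in which it is dug. A query is *recent for level $j$* if it arrived after the current room of level $j+1$ was dug. All queries are recent for level $k$. A height $\zeta$ is *light for level $j$* if, for every integer $i\ge1$, at most $iA_j$ recent queries have height in $[\zeta,\zeta+iT_j)$.

The curve is extended by two procedures. All their random choices are independent.

**Leave($j$).** Let $p$ be the apex of the current room of level $j$.

1. If $j=0$, choose $(a,b)$ uniformly in $[1,2]^2$. Otherwise, take the ray of this room through the endpoint of $\gamma$.
2. Set $\zeta=p_3+20T_j$. While $\zeta$ is not light for level $j$, take a violating $i$ and increase $\zeta$ by $iT_j$.
3. Put $\ell=\max\{2r_j,(\zeta-p_3)/10\}$. Follow the ray up to a parameter $s$ uniform in $[\ell,2\ell]$.
4. Go vertically up to a height uniform in $[\zeta+T_j,\zeta+2T_j]$.

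Step 3 ends below height $\zeta$, because $2\tau_j(4r_j)\le8T_j$ and $2\tau_j(2\ell)\le8\ell$.

**Enter($j$).**

1. Dig a room of level $j$ with apex $p=\gamma(L)$. Its forbidden set consists of all queries received and, if $j<k$, the parent's wall set. Its signs point toward the center of the parent's arena, and are both positive if $j=k$. Choose $D$ so that $F_j(p)-(u_0-L)=h_j$.
2. If $j\ge1$, choose $y$ uniformly in the horizontal square of side $r_{j-1}$ at the center of the new arena. Follow the ray through $y$ as far as $y$. Put $\zeta=y_3$, and go vertically up to a height uniform in $[\zeta+T_{j-1},\zeta+2T_{j-1}]$.

> **Algorithm 1: Resisting oracle**
>
> Draw the vertical segment from $0$ to height $T_k$, with $\zeta=0$. Run Enter($k$), …, Enter($0$).
>
> For $i=1,\dots,A_{k+1}$:
>
> 1. Receive the query $q_i$. Let $j\le k$ be the largest level such that $A_j$ divides $i$.
> 2. Run Leave($0$), …, Leave($j$), then Enter($j$), …, Enter($0$). Fix an outcome of the random choices that is successful, as defined below.
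> 3. Answer $q_i$ using the function (3) for the updated $g$ and $\gamma$.

A room of level $j$ is thus left $A_j$ queries after it is dug. The randomness only serves to show that a suitable extension exists.

The curve is *inside* a room of level $j$ from the point $w_{j+1}/2$ below its apex until the point $s=r_j-w_{j+1}$ of its exit ray, both excluded. The *level* of a point of $\gamma$ is the least level of a room that it is inside, or $k+1$ if there is none. At level $j$ we use the radius $R=w_j/K$.

Each corner joins a vertical segment and a ray. A corner of level $j$ is rounded at scale $\varrho_j=w_j/\sqrt K$ when it is created. Explicitly, let $\lambda$ be smooth and convex, with $\lambda(\theta)=\max\{\theta,0\}$ for $|\theta|\ge1$. A turn from the vertical onto a ray at $\Phi(s_0)$ becomes

$$\theta\mapsto\Phi(s_0+\varrho_j\lambda(\theta))+\varrho_j(\theta-\lambda(\theta))e_3.$$

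For the opposite turn, exchange $\lambda(\theta)$ and $\theta-\lambda(\theta)$. The tangent direction is always a convex combination of $\Phi'$ and $e_3$.

**Definition III.1.** A room of level $j$ with apex $p$ is *good* if, when it is dug:

- **(G1)** $\operatorname{dist}(p,Z)\ge3w_{j+1}$, and $B(p,100t_j)$ misses the parent's wall set.
- **(G2)** The blocked parameters $(a,b)\in[1,2]^2$ have area at most $1/K$.
- **(G3)** $\sum_q\nu(q)^2\le KP_j$, where the sum is over queries in $B(p,100t_j)$ of height at least $p_3$.

An update is *successful* if the following hold before rounding:

- **(S1)** Every new room is good, and every ray followed is unblocked in its room.
- **(S2)** Every new vertical segment in the arena of a room of level $j$ stays at distance at least $w_j$ from that room's wall set.
- **(S3)** Every new point of level $j\ge1$ is at distance at least $w_j$ from all queries received.

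In (S2), the relevant segments are those drawn by Leave($j-1$) and Enter($j$).

### B. Guarantees and the Separation

The first guarantee says that the algorithm cannot block all the ways of extending the curve.

**Theorem III.1.** *For every sequence of queries, each update of Algorithm 1, including the initialization, is successful with probability $1-O(1/K)$, provided that the earlier updates were successful.*

The second says that successful updates give consistent answers and never reveal a stationary point.

**Theorem III.2.** *Suppose that all updates are successful, and let $f$ be the final function. Then $\nabla f$ is $O(1)$-Lipschitz and $f(0)-\inf f=O(h_{k+1})$. Moreover, $f$ agrees with all answers, and $\|\nabla f(q_i)\|\ge K^{-3}$ for every $i\le A_{k+1}$.*

These theorems are proved in Appendices C and D. The main result follows by rescaling.

**Theorem III.3.** *For every $\delta>0$ and all sufficiently small $\varepsilon$,*

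$$Q(\varepsilon)\ge\varepsilon^{-3/2+\delta}.$$

*Proof.* Put $H=h_{k+1}$. For a sufficiently large constant $C$, the function $\tilde f(x)=f(\sqrt H\,x)/(CH)$ belongs to $\mathcal F$. By (1), its gradient norm at every rescaled query is at least $1/(CK^6G^4)$. Given $\varepsilon$, choose the largest $K$ for which this exceeds $\varepsilon$.

Run any deterministic algorithm against the rescaled oracle, treating its output as one more query. Theorems III.1 and III.2 give $Q(\varepsilon)\ge A_{k+1}$. With $v=6\cdot2^n$,

$$A_{k+1}=K^{6v-n-9},\qquad 1/\varepsilon=\Theta(K^{4v+6}).$$

The ratio of these exponents tends to $3/2$ as $n\to\infty$. ∎

Ou and Paudice [8] study the same class and oracle, counting the worst-case expected number of queries. They prove that the randomized exponent is $(\sqrt{13}-1)/2$ for $d=3$. They also prove that it is smaller than the deterministic exponent for $d=4,5$ and equals $2$ for $d\ge6$. Since $(\sqrt{13}-1)/2<3/2$, we obtain the following.

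**Corollary III.4.** *Among the dimensions $d\ge3$, randomization lowers the query exponent for finding stationary points exactly when $d\in\{3,4,5\}$.*

## IV. Extension: Stationary Points on the Unit Cube

Let $f:[0,1]^3\to\mathbb R$ have $1$-Lipschitz gradient. A point is $\varepsilon$-stationary if no feasible unit direction has directional derivative below $-\varepsilon$. Such a point can be found deterministically with $O(1/\varepsilon)$ queries [6]. Bubeck and Mikulincer [4] conjectured a lower bound with exponent $0.6$. For deterministic algorithms, our construction gives a larger exponent.

**Theorem IV.1.** *For every $\delta>0$ and all sufficiently small $\varepsilon$, every deterministic algorithm needs at least $\varepsilon^{-4/5+\delta}$ queries to find an $\varepsilon$-stationary point on $[0,1]^3$.*

*Proof.* Omit the rooms of level $k$. Let the whole space be the parent of the rooms of level $k-1$, with floor $F_k=Gg_0$ and empty wall set. Its arena is the cube of side $t_k/100$ centered at $(0,0,t_k)$. Put $u_0=F_k(0)-h_k$, start with the vertical segment up to height $t_k+T_{k-1}$, with $\zeta=t_k$, and run the oracle for $A_k$ queries.

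The function $F_k$ has Hessian $O(1)$. By (4), it is affine with slope $G$ on the arena. It increases by $O(h_k)$ along the first segment. Hence Appendices C and D apply with $k$ as the outermost level of the curve.

Restrict the final function to $[-2t_k,2t_k]^3$. Near the boundary it equals $Gg_0$, so the direction toward the origin has derivative at most $-G/200$ there. At interior queries the gradient norm is at least $K^{-3}$.

After rescaling to the unit cube and to unit smoothness, none of the $A_k=K^{-6-k}G^4$ queries is $\varepsilon$-stationary for $\varepsilon=cK^{-3}/t_k=cK^{-9}G^{-5}$. Choose $K$ and $n$ as in Theorem III.3. ∎

## V. Conclusions

We have shown that deterministic algorithms need $\varepsilon^{-3/2+o(1)}$ queries to find a stationary point in $\mathbb R^3$. Randomization therefore gives a polynomial advantage in this dimension.

The exact deterministic exponents remain open. They lie in $[3/2,2]$ on $\mathbb R^3$ and in $[4/5,1]$ on the cube. Our construction is limited by the third quantity in (2), which measures the total width of the ridges in an arena relative to its side. Once this quantity is large, the ridges can fence off the arena. Improving the bound by this method would require a way to cross such fences.

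## Appendix A: Proof of Proposition II.2

On $U$ we have $\|x-p\|\le6s$. Hence the points of $Z\cap U$ have $w/2\le s\le2r$. Split them into the $O(\log K)$ nonempty classes $Z_i$ defined by $2^i\le s<2^{i+1}$.

For class $i$, use the rescaled coordinates $(2^ia/w,\ \tau(2^i)b/w)$. Mollify, at radius $1$, the indicator of the $2$-neighborhood of the image of $Z_i$. The resulting function $\omega_i(a,b)\in[0,1]$ equals $1$ within rescaled distance $1$ of that image and vanishes beyond distance $3$. Its first two derivatives in the rescaled coordinates are bounded.

Let $\eta(a,b)\in[0,1]$ be smooth, equal to $1$ on $[3/4,9/4]^2$ and supported in $[1/2,5/2]^2$. For $s>0$ put

$$\psi_U=\eta(a,b)\,\chi\!\Big(\frac{s-r}{w}\Big)\prod_i\Big[1-\big(1-\chi(2^{2-i}s-1)\big)\,\omega_i(a,b)\Big],$$

and put $\psi_U=0$ for $s\le0$. Define

$$\psi_B=\chi(\|x-p\|/w-1),\qquad \psi=1-(1-\psi_B)(1-\psi_U).$$

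The function $\psi_U$ is smooth away from $p$, and $\psi_B=1$ near $p$. Thus $\psi$ is smooth.

**(R1).** The function $\psi_B$ and every factor of $\psi_U$ are nonincreasing along rays. The $i$-th factor of the product vanishes near $Z_i$. Also, $\psi_U$ vanishes outside the closed set $U$, and $\psi_B$ vanishes near $Z$. These facts give (R1).

**(R2).** It suffices to bound the factors of $\psi_U$ on $U\setminus B(p,w)$, where $s\ge w/6$ and $\tau(s)\ge w/12$. There, using $|\tau''(s)|\le2/s$,

$$\|\nabla^ma\|=O(s^{-m}),\qquad\|\nabla^mb\|=O(\tau(s)^{-m})\qquad(m=1,2).$$

The $i$-th factor differs from $1$ only for $s\ge2^{i-2}$, and then $\tau(2^i)\le4\tau(s)$. So every factor has gradient $O(1/w)$ and Hessian $O(1/w^2)$. There are $O(\log K)$ factors, all in $[0,1]$, which proves (R2).

**(R3).** Let $x\notin B(p,w)$ be within $2w/K$ of the ray $(a,b)\in[1,2]^2$, and let $(s,a',b')$ be its coordinates. Then

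$$|a-a'|=O\big(w/(Ks)\big),\qquad |b-b'|=O\big(w/(K\tau(s))\big),$$

so $\eta(a',b')=1$.

Suppose that the $i$-th factor is not $1$ at $x$. Then $s\ge2^{i-2}$, and some $q\in Z_i$ satisfies

$$|a'-a_q|\le3w/2^i,\qquad |b'-b_q|\le3w/\tau(2^i). \tag{5}$$

It follows that $|a-a_q|=O(w/s_q)$ and $|b-b_q|=O(w/\tau(s_q))$. Thus $\|\Phi_{a,b}(s_q)-q\|\le C_0w$, and the ray is blocked. This proves (R3) outside $B(p,w)$. Inside that ball both sides of (R3) equal $1$.

**(R4).** If $\psi(x)<1$ in the arena, some factor of the product is below $1$. So (5) holds for the coordinates of $x$ and some $q\in Z_i$ with $2^{i-2}\le2t$. Then $\|q-p\|\le6s_q<100t$, and

$$\|x-\Phi_{a_q,b_q}(s)\|\le3w\Big(\frac{s}{2^i}+\frac{\tau(s)}{\tau(2^i)}\Big)=O(\nu(q)w).\qquad∎$$

## Appendix B: Proof of Proposition II.3

Where $0<\sigma(x)<L$, differentiating $\langle x-\gamma,\gamma'\rangle=0$ gives

$$\nabla u=-\nabla\sigma=-\frac{\gamma'}{1-\langle x-\gamma,\gamma''\rangle}.$$

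At and beyond the ends, $\nabla u=-e_3$. Everywhere on $\mathcal N$, $\nabla Y=2(x-\gamma(\sigma(x)))$. By (T1), $1/2\le\|\nabla u\|\le2$, and $\nabla u$ and $\nabla Y$ are locally $O(1)$-Lipschitz.

**Smoothness.** By (T2), the set $\{Y\le3E/2\}$ lies in the union of the closed balls of radii $R(\sigma)/2$ around the curve. This union is a compact subset of $\mathcal N$, and $f=g$ outside it. So the two parts of (3) fit together.

Put $\theta=Y/E$, $\alpha=\mu(\theta)-\theta\mu'(\theta)$ and $\beta=\mu'(\theta)$. Then

$$\nabla f=\alpha\nabla g+\beta\nabla Y+(1-\alpha)\nabla u,$$

and almost everywhere

$$\nabla^2f=\alpha\nabla^2g+\beta\nabla^2Y+(1-\alpha)\nabla^2u+\frac{\mu''(\theta)}{E}(\nabla Y-\theta\nabla E)^{\otimes2}.$$

The last term vanishes unless $\theta\le3/2$. In that case $\|\nabla Y\|^2\le6E$ and $\|\nabla E\|^2=O(E)$. Hence $\nabla f$ is $O(1)$-Lipschitz.

**Gradient bound.** Outside $\mathcal N$, and where $\theta>3/2$, we have $\nabla f=\nabla g$, and (T3) applies.

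Where $\theta<1/2$, we have $\nabla f=\nabla u+\nabla Y$. Unless $x$ lies beyond the final endpoint, its component along $\gamma'$ is at most $-1/2$. Beyond that endpoint, $\nabla f=2(x-\gamma(L))-e_3$, which has norm at least $1$ outside $B(\gamma(L),1)$.

It remains to treat $1/2\le\theta\le3/2$. Concavity gives $\alpha,\beta\in[0,1]$ and $1-\mu(\theta)\le(3/2-\theta)\beta$. Therefore

$$1-\alpha\le\tfrac32\beta. \tag{6}$$

Put $V=\alpha\nabla g+\beta\nabla Y$. By (T2), $\|\nabla Y\|\ge K^5G$.

In the first case of (T4), $\|V\|^2\ge\alpha^2\|\nabla g\|^2+\beta^2\|\nabla Y\|^2$.

In the second case $\nabla Y\perp\gamma'$, so $\|V\|\ge c\alpha\max\{1,\|\nabla g\|/G\}$. Then also

$$\beta\|\nabla Y\|\le\|V\|+\alpha\|\nabla g\|=O(G\|V\|).$$

In both cases $\|V\|\ge c(K^{-2}\alpha+K^5\beta)$. Using (6) twice,

$$\|\nabla f\|\ge\|V\|-3\beta\ge cK^{-2}(\alpha+\tfrac32\beta)\ge K^{-3}.\qquad∎$$

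## Appendix C: Proof of Theorem III.1

We first record where the rooms lie, whatever the random choices.

**Lemma C.1.** *The rooms of level $j$ with a common parent, and the curve between them, span a total height $O(M_jT_j)$. Distinct such rooms occupy disjoint height ranges. If $j<k$, then $\ell=2r_j$ in Leave($j$). In that case these rooms, their rays up to $s=4r_j$, and the balls $B(p,100t_j)$ lie in the parent's arena, at distance at least $r_j$ from its boundary.*

*Proof.* During the life of a parent there are at most $M_j$ calls of Leave($j$) and at most $M_jA_j$ recent queries. A skip of $iT_j$ in step 2 passes more than $iA_j$ of these queries. The skipped intervals are disjoint, so their total length is at most $M_jT_j$. Apart from skips, each call ends at most $22T_j$ above the apex of the room being left.

A room lies between the heights $p_3-2w_{j+1}$ and $p_3+3T_j$. The next apex has height at least $p_3+21T_j$. So the height ranges are disjoint.

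For $j<k$, the total height is $O(r_j/K)$, which gives $\ell=2r_j$. From one apex to the next, each horizontal coordinate moves by at most $8r_j$ in the direction of the arena's center. It therefore stays within $8r_j$ of the center. The half-side of the arena is $50r_j$, which proves the last claim. ∎

Next, we show that a random curve is unlikely to meet the ridges of a good room.

**Lemma C.2.** *Fix a good room of level $j+1$, and let $W$ be the part of its wall set in the interior of its arena. Let $X$ be a random horizontal vector with density $O(r_j^{-2})$. For any fixed curve $\Gamma$ of length $O(r_j)$ and any fixed point $y$,*

$$\Pr\big[\operatorname{dist}(X+\Gamma,W)\le C_0w_{j+1}\big]=O(K^{-5}),\qquad \Pr\big[\operatorname{dist}(X+y,W)\le100t_j\big]=O(K^{-5}).$$

*Proof.* By (R4) and (G1), $W$ is covered by neighborhoods of radii $O(\nu(q)w_{j+2})$ of ray portions. There is one portion for each query $q$ counted in (G3) that lies in the horn. On these portions $b\tau_{j+1}'\ge1/18$, so horizontal position is an $O(1)$-Lipschitz function of height. Extend this function by constants to all heights.

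For one $q$, the translations in the first event lie within $O(\nu(q)w_{j+2})$ of a planar curve of length $O(r_j)$. This curve is the horizontal difference between the ray and $\Gamma$ at equal heights. These translations have probability $O(\nu(q)w_{j+2}/r_j)$.

The translations in the second event lie in a disc of radius $O(\nu(q)w_{j+2}+t_j)$.

Now sum over $q$, using $\nu(q)\ge1$, (G3) and $r_j=\Theta(t_{j+1})$. The two probabilities are

$$O\Big(\frac{KP_{j+1}w_{j+2}}{t_{j+1}}\Big)\quad\text{and}\quad O\Big(\frac{KP_{j+1}(w_{j+2}^2+t_j^2)}{t_{j+1}^2}\Big).$$

Both are $O(K^{-5})$ by Lemma II.1. ∎

*Proof of Theorem III.1.* Fix the history and the new query. In every call of Leave, the values $\zeta$ and $\ell$ are then deterministic. When analyzing step 2 of Enter and the room dug after it, we condition on all earlier choices and assume that the room just dug is good. An update has $O(1)$ calls, so it suffices to bound each possible failure by $O(1/K)$.

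**Step 1: Densities.** We claim that every ray followed has parameters of density $O(1)$ on $[1,2]^2$. We also claim that the endpoint of Leave($j$) has horizontal density $O(\ell^{-2})$, independently of its height.

The first claim holds in Leave($0$). If it holds in Leave($j$), then the horizontal displacement $(\xi_1s,\xi_2as)$ has density $O(\ell^{-2})$, because $s$ is independent and uniform in $[\ell,2\ell]$. The height is drawn independently.

At a fixed height in an arena of level $j+1$, the map from horizontal position to $(a,b)$ is injective. Its Jacobian has absolute value

$$\frac{b\,\tau_{j+1}'(s)}{s\,\tau_{j+1}(s)}=\Theta(t_{j+1}^{-2})=\Theta(r_j^{-2}).$$

So the first claim holds in Leave($j+1$). The same computation applies to the ray chosen in Enter($j+1$).

By (G2), each ray followed is therefore blocked with probability $O(1/K)$. Each vertical segment in an arena of level $j+1$ lies in a random horizontal translate of a fixed segment of length $O(r_j)$. By Lemma C.2, (S2) fails with probability $O(K^{-5})$.

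**Step 2: Avoiding queries inside a room being left.** Consider the points of level $j\ge1$ on the ray followed in Leave($j$). An unblocked ray avoids the queries received before the room was dug. There are $A_j$ later queries. On this part of the ray, $s$ and $\tau_j(s)$ are at least $t_j/4$. Each later query is thus within $w_j$ of it with probability $O(w_j^2/t_j^2)$. By (2), the total is $O(K^{-6})$.

**Step 3: Avoiding queries outside that room.** Write $r=r_j$, $T=T_j$, $A=A_j$ and $w=w_{j+1}$. Consider the rest of the curve drawn by Leave($j$).

Queries that are not recent for level $j$ exist only if $j<k$. They lie in the parent's wall set. Since the ray is followed only up to $s=4r$, they are avoided whenever it is unblocked and (S2) holds.

The room being left was placed just above a light height, and $A$ queries have arrived since. Therefore, for every $z\ge T$,

$$\#\{\text{recent queries with height in }[p_3-T,\,p_3+z]\}=O(Az/T). \tag{7}$$

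Group the queries that could be within $w$ of the ray, on its part $s\ge r-w$, according to $2^{i-1}r\le s_q<2^ir$, where $i\ge0$. By (7), group $i$ contains $O(A\tau_j(2^ir)/T)$ queries. Each excludes a set of parameters $(a,b)$ of area $O\big(w^2/(2^ir\,\tau_j(2^ir))\big)$. Summing over $i$ gives probability $O(Aw^2/(rT))$.

The vertical segment ends $O(\ell)$ above $p$. By (7), it can come near only $O(A\ell/T)$ recent queries. It comes within $w$ of each with probability $O(w^2/\ell^2)$. The total is again $O(Aw^2/(rT))$, which is $O(K^{-6})$.

For the pieces drawn by Enter, (S3) follows from (S1) and (S2), because all queries belong to the forbidden set of the new room.

**Step 4: New rooms are good.** The first room of level $k$ has an empty forbidden set and is good. Any other new apex $p$ of level $j$ has horizontal density $O(r^{-2})$ and an independent height, uniform in $[\zeta+T,\zeta+2T]$. Its density in space is $O(1/(r^2T))$.

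The height $\zeta$ is light. For the first room in a new parent, this holds because there are no recent queries. Conditions (G1)–(G3) involve only queries with heights in $[\zeta,\zeta+O(T)]$, of which $O(A)$ are recent. The other queries lie in the parent's wall set. We handle the dependence of the signs on $p$ by summing over their four values.

For (G1), the recent queries contribute probability $O(Aw^3/(r^2T))=O(K^{-6})$. The parent's wall set contributes $O(K^{-5})$ by Lemma C.2.

For (G2), fix $(a,b)$. The $C_0w$-neighborhood of the ray up to $s=4r$ has volume $O(rw^2)$. Recent queries therefore block it with probability $O(Aw^2/(rT))$. By Lemma C.2, the parent's wall set blocks it with probability $O(K^{-5})$. The expected blocked area is $O(K^{-5})$, and Markov's inequality applies.

For (G3), only recent queries matter once (G1) holds. Their expected contribution is

$$O\Big(\frac{A}{r^2T}\int_{\|x\|\le100t_j}\frac{t_j^2}{\|x\|^2}\,dx\Big)=O(P_j).$$

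By Markov's inequality it exceeds $KP_j$ with probability $O(1/K)$. ∎

## Appendix D: Proof of Theorem III.2

We verify (T1)–(T4) after every successful update, and then check that old answers are preserved. Write $R_j=w_j/K=K\sqrt{h_j}$.

**Step 1: The form of $g$.** On rays of level $k$, horizontal displacement is at most six times the gain in height. Hence the rooms of level $k$ and the curve between them lie well inside the region where $g_0=x_3$ by (4).

A room of lower level has its support in its parent's arena. This support avoids the parent's wall set by (R1), and the other rooms with that parent by Lemma C.1. So every room is dug where $g=F_{j+1}$ has slope $G_j$, as required in Section II-B.

By (R3), (S1) and (S2), $g=F_j$ within distance $R_j$ of any point of level $j$, with two exceptions. They occur where the curve enters a room of level $j-1$ from below and where it leaves through the end of the horn. There

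$$g=F_j-\psi\Delta=F_{j-1}+(1-\psi)\Delta. \tag{8}$$

In the first case $\psi$ is radial about the apex. In the second, $\psi=\chi((s-r_{j-1})/w_j)$.

**Step 2: Condition (T1).** Before rounding, the curve alternates between vertical segments and arcs of rays, and its height increases. Let $x$ be a point of level $j$. There are three cases.

- If $x$ is on a ray of level $j$, both adjacent vertical segments are longer than $w_j$. By monotonicity of height, $B(x,w_j/2)$ meets no further piece.
- If $x$ is on the exit ray of a room of level $j-1$, the following vertical segment is longer than $w_j$. Everything before this ray is either within horizontal distance $3t_{j-1}$ of that room's apex or at least $T_{j-1}$ below it. Since $x$ has $s\ge r_{j-1}-w_j$, none of it meets $B(x,w_j/2)$.
- If $x$ is on a vertical segment, then either $B(x,w_j/4)$ meets no other piece, or it contains a corner of level $j$. One of the previous cases applies at that corner.

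Thus, within distance $w_j/4$ of $x$, the curve has at most two pieces and one corner, which has level $j$. The turning angle is below $\pi/2$, so arc length and distance are comparable there.

After rounding, $\|\gamma''\|=O(1/\varrho_j)$ and $\|\gamma'''\|=O(1/\varrho_j^2)$ near $x$. Since $\varrho_j=\sqrt K R_j$, condition (T1) follows.

**Step 3: Condition (T2).** The length of curve inside a room of level $j$ is $O(h_j)$. Indeed, its own rays contribute $O(r_j)$, and the vertical segments in its arena contribute $O(t_j)$. By induction, each of its $M_{j-1}$ inner rooms contributes $O(h_{j-1})$, including its exit ray. Now use $r_j\le h_j$ and $M_{j-1}h_{j-1}\le h_j$.

At level $k+1$, length is bounded by a constant times the gain in height. By Lemma C.1, the total length is $L=O(h_{k+1})$.

The quantity $F_j-u$ increases along the curve and is $(1+o(1))h_j$ at the apex. Inside the room, $F_j$ gains $O(Gt_j+r_j)=O(h_j)$. A displacement by $O(w_{j+1})$ changes $F_j-u$ by $O(Gw_{j+1})=O(h_j/K)$. Therefore

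$$F_j-u=\Theta(h_j) \tag{9}$$

on the part of $\mathcal N$ around the points of level $j$, and also where the curve enters and leaves that room. The same holds at level $k+1$.

By the choice of $D$, it follows that $\Delta=\Theta(h_{j+1})$ on the support of a room of level $j$. Then (R2) gives

$$\Delta\|\nabla^2\psi\|_\infty=O(1),\qquad\|\nabla^2(\psi\Delta)\|=O(1).$$

Each point lies in at most one room per level, so $\|\nabla^2g\|=O(1)$.

Near the points where the level of the curve changes, we have $\psi=1$. Hence (8) and (9) give $ch_0\le E(x)\le Ch_j$ whenever the nearest point of $x\in\mathcal N$ has level $j$. As $h_0=K^{12}G^2$ and $R_j^2=K^2h_j$, the bounds on $E$ in (T2) hold.

Where $g$ is a floor, $\|\nabla E\|\le G+2=O(\sqrt E)$. In (8) there is the additional term $\Delta\nabla\psi$. The standard inequality for nonnegative smooth functions gives

$$\|\nabla\psi\|^2\le2\|\nabla^2\psi\|_\infty(1-\psi).$$

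So $\Delta^2\|\nabla\psi\|^2=O((1-\psi)\Delta)=O(E)$, which completes (T2).

**Step 4: Condition (T3).** Outside all rooms, (4) applies unless $\|x\|<200G$. Such points lie in $\mathcal N$ and have $Y<E/2$.

Otherwise, take the innermost room whose support contains $x$. Let $j$ be its level and $w=w_{j+1}$. Then

$$\nabla g=(G_j+\psi\kappa')\,e_3-\Delta\nabla\psi.$$

If $x\in U$, then (R1) gives $\langle\nabla g,\Phi_{a,b}'\rangle\ge G_jb\tau_j'\ge1/2$. As $\|\Phi'_{a,b}\|\le6$, we get $\|\nabla g\|\ge1/12$.

If $x\notin U$, then $-\nabla\psi$ is a nonnegative multiple of $x-p$. So $\partial_3g\ge1$ when $x_3\ge p_3$ or $\|x-p\|\le w$.

In the remaining case, $x_3<p_3$ and $w<\|x-p\|\le2w$. Let $\rho$ be the distance from $x$ to the vertical line through $p$. Here $\kappa'=G-G_j$. Taking the component orthogonal to $x-p$ gives

$$\|\nabla g\|\ge\max\{1,\psi G\}\,\frac{\rho}{2w}. \tag{10}$$

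If $\rho\ge R_{j+1}$, this is at least $1/(2K)$. Otherwise $x\in\mathcal N$, its nearest point lies on the vertical segment below $p$, and $Y=\rho^2$. When $Y\ge E/2$, equations (8) and (9) give

$$\rho^2\ge c\big(h_j+(1-\psi)h_{j+1}\big).$$

Consider $\psi\le1/2$ and $\psi>1/2$ separately, using $G^2h_j\ge h_{j+1}$ in the latter case. In both, (10) is at least $c\sqrt{h_{j+1}}/w=cK^{-2}$.

**Step 5: Condition (T4).** Suppose that the nearest point is interior to a vertical segment. At fixed height, $g$ is then locally a nondecreasing function of the distance to that segment. This holds for floors, for the radial case of (8), and for $g_0$ around the first segment. Hence $\langle\nabla g,\nabla Y\rangle\ge0$.

The same inequality holds beyond the initial endpoint by (4). It holds beyond the final endpoint because $\nabla g=Ge_3$ there.

Otherwise, the nearest point lies on a ray of some level $j$, or on one of its rounded corners. Then

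$$\nabla g=v_3e_3+v_1\xi_1e_1,\qquad G_j\le v_3\le G,\qquad v_1\ge0,$$

and $v_1$ is nonzero only at the end of the horn. The unit tangent has vertical component at least $c/G_j$. At the end of the horn, its component along $\xi_1e_1$ is at least $c$. Therefore

$$\langle\nabla g,\gamma'\rangle\ge c(1+v_1)\ge c\max\{1,\|\nabla g\|/G\}.$$

Proposition II.3 now applies after every update. The curve ends at the apex of the new room of level $0$, which is at distance at least $3w_1$ from $q_i$ by (G1). So the answer to $q_i$ has gradient norm at least $K^{-3}$.

Also, $f\ge u$ on $\mathcal N$, and both $u$ and $g$ are at least $-O(h_{k+1})$. Since $f(0)=u_0$, the optimality gap is $O(h_{k+1})$.

**Step 6: Consistency.** Let $q$ be a query answered before the current update. The new functions $\psi$ vanish near $q$, so $g$ does not change there.

The old and new curves share an initial part $\gamma([0,L'])$, with the same radii. This part ends within $O(\varrho_0)$ of the old apex of level $0$, which is at distance at least $3w_1$ from $q$.

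On the remainder of either curve, every point of level $j$ is at distance at least $w_j/2$ from $q$. For $j\ge1$ this follows from (S3). For $j=0$ it follows from (S1), because $q$ belongs to the forbidden sets of both the old and the new room of level $0$. Hence $\mathcal N$ does not change near $q$.

Finally, let $x\in\mathcal N$ be close to $q$, say $x\in B(\gamma(\sigma),R(\sigma))$ with $\sigma\le L'$. We claim that $\sigma+4R(\sigma)<L'$. If $\sigma$ has level $j\ge1$, the old curve continues for a length at least $w_j/4$ before reaching $L'$. If it has level $0$, the claim follows from the distance between $q$ and the old apex.

By (T1), the nearest point of $x$ therefore lies in the common part, for both curves. Thus $u$, $Y$ and $f$ do not change near $q$, and the final function agrees with every answer. ∎

## References

[1] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

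[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[3] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM Journal on Optimization*, vol. 3, no. 1, pp. 60–80, 1993.

[4] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *Proc. COLT*, 2020, arXiv:2001.02968.

[5] S. Chewi, S. Bubeck, and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension," in *Proc. ALT*, 2023, arXiv:2209.07513.

[6] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," in *Proc. COLT*, 2023, arXiv:2310.09157.

[7] "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[8] W. Ou and A. Paudice, "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

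[9] H. Zhou, M. Sugiyama, and T. Suzuki, "Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds," arXiv:2610.02791.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] D. C. Llewellyn, C. Tovey, and M. Trick, "Local optimization on graphs," *Discrete Applied Mathematics*, vol. 23, 1989.

[12] B. Bollobás and I. Leader, "The angel and the devil in three dimensions," *Journal of Combinatorial Theory, Series A*, vol. 113, 2006.

[13] M. Kutz, "Conway's angel in three dimensions," *Theoretical Computer Science*, vol. 349, 2005.
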